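# Correlated Sampling of Spanning Trees, Determinantal Processes and Gibbs Measures in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties share a random seed and hold distributions on $\{0,1\}^n$ at total variation distance $\delta$. Without communicating, they can draw samples that differ with probability at most $2\delta/(1+\delta)$, but the standard protocols take exponential time. We attain this bound in polynomial time, up to an additive $o(1)$, for every distribution that can be sampled efficiently and has bounded covariance under all external fields. This covers spanning trees, bases of arbitrary matroids, determinantal point processes and high-temperature Ising models. A blockwise version covers the hard-core model throughout the uniqueness regime. The proof rewrites the distribution as a few rounds of independent Gaussian draws while almost preserving statistical distances.

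## 1 Introduction

This paper asks whether two runs of a sampler, given the same seed and two nearby high-dimensional models, can efficiently return *the same* sample. The task is called correlated sampling.

The usual protocol attaches a shared random number to every outcome. It achieves the best possible worst-case disagreement, $2\delta/(1+\delta)$ at total variation distance $\delta$, but on $\{0,1\}^n$ it examines exponentially many outcomes. The usual efficient substitute couples the coordinates one at a time, and can fail completely. If each of $n$ fair bits is given a bias of $c/\sqrt n$, the distribution moves by $O(c)$, yet the two runs agree with probability at most $e^{-c\sqrt n}$.

The running time matters in learning theory. Correlated sampling is a basic tool for replicable and user-level private learning [8, 19, 21]. It is the only inefficient step in the equivalences of Bun et al. [8] between privacy, generalization and replicability, and they show that under cryptographic assumptions it cannot be made efficient in general. This leaves open whether it is tractable for the standard families of dependent discrete models that we know how to sample.

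### 1.1 Main Results

Call a distribution *$\beta$-bounded* if its covariance is at most $\beta I$ under every external field. In Section 4 we give a correlated sampler for such distributions that needs only estimates of their means under fields. Ordinary samples provide these estimates. The output is within $\varepsilon$ of the correct law, and for any two $\beta$-bounded inputs $P,Q$,

$$\Pr[\text{outputs differ}]\le \frac{2\delta}{1+\delta}+\eta\,H(P,Q)+\varepsilon ,$$

where $H\le\sqrt{2\delta}$ is the Hellinger distance (Theorem 4). For fixed $\eta>0$, the time is polynomial in $n/\varepsilon$ whenever $\log\beta=O(\log^{2/3}n)$. For constant $\beta$ we can take $\eta=1/\sqrt{\log n}$ and inverse polynomial $\varepsilon$ in polynomial time. The leading term is optimal even within this class.

Section 4.3 verifies the hypotheses for weighted matroid bases, determinantal processes, and Ising models under the spectral condition. It also treats the hard-core model up to the uniqueness threshold, above which ordinary sampling is hard. For that model, correlated and ordinary sampling therefore have the same computational threshold.

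The main step is a reduction. Conditioned on part of the seed, we represent the input by $O(\beta\log(n/\varepsilon))$ layers for fixed $\eta$, each a product distribution given the earlier layers. Conditioning on a seed can push two close distributions far apart. Our representation increases their squared Hellinger distance by a factor arbitrarily close to one. Section 3 supplies the sampler that we apply to the layers.

We do not obtain a purely multiplicative $O(\delta)$ bound for pairs with $H\gg\delta$. For unrestricted $\beta$ our running time is quasipolynomial. The constants are large and have not been optimized.

### 1.2 Prior Work

The classical protocols are due to Broder [7], Kleinberg and Tardos [23], and Holenstein [20]. Bavarian et al. [6] proved that $2\delta/(1+\delta)$ is optimal. Daliri, Musco and Suresh [12] analyzed the exponential race that we use as our last step. Recent work on correlated sampling of fixed-size subsets [2, 9] controls the expected Hamming distance between the outputs, which can be large even when $\delta$ is small. We know of no earlier polynomial-time sampler with a dimension-free disagreement bound for spanning trees, determinantal processes, or spin systems on general graphs.

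The closest work in technique uses stochastic localization [13, 15]. Bounded covariance under all fields is the semi-log-concavity of Eldan and Shamir [17], and it underlies the parallel samplers of [1, 3]. El Alaoui, Montanari and Sellke [14] showed that localization driven by a shared Brownian motion is stable in normalized Wasserstein distance. This gives nearby outputs, whereas we need identical ones. Spending Gaussian noise to turn a distance into a divergence is familiar from privacy amplification by iteration [18].

The tool in Section 3 draws on bottom-$k$ sampling [11] and divide-and-conquer particle methods [25]. It also uses a squared bump function with small Dirichlet energy, as in the rounding scheme of Kindler et al. [22].

### 1.3 Outline

Section 2 fixes the model. Section 3 shows how to sample when a layered representation is given. Section 4 constructs the representation, proves the main theorem, and applies it.

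## 2 Problem Setting

Logarithms are natural. We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy, and

$$H^2(p,q)=\int(\sqrt p-\sqrt q)^2=2-2\int\sqrt{pq}.$$

Thus $\mathrm{TV}\le H\le\sqrt{2\,\mathrm{TV}}$. For any third distribution $\rho$, Jensen's inequality gives

$$H^2(p,q)\le-2\log\int\sqrt{pq}\le \mathrm{KL}(\rho\|p)+\mathrm{KL}(\rho\|q).\tag{1}$$

In particular $H^2(p,q)\le\mathrm{KL}(p\|q)$.

Let $\varphi(t)=2t/(1+t)$. This function is increasing, concave and $2$-Lipschitz on $[0,\infty)$. Given shared independent unit exponentials $E_a$, the *race* on a finite distribution $p$ returns $\arg\min_a E_a/p(a)$. Its output has law $p$, and the races on $p$ and $q$ disagree with probability at most $\varphi(\mathrm{TV}(p,q))$ [12, Theorem 3]. Its cost is linear in the support size.

Fix a public ordered partition $A_1,\dots,A_r$ of $\{1,\dots,n\}$, with $n\ge2$. Except for the hard-core model, all our applications have $r=1$. For a distribution $\nu$ on $\{0,1\}^A$ and a field $\theta\in\mathbb R^A$, let $\nu_\theta(x)\propto\nu(x)e^{\langle\theta,x\rangle}$.

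**Definition.** A *block conditional* of $P$ is the law $\nu$ of $X_{A_i}$ given a positive-probability assignment to $A_1,\dots,A_{i-1}$. The distribution $P$ is *$\beta$-bounded* if $\mathrm{Cov}(\nu_\theta)\preceq\beta I$ for all block conditionals $\nu$ and all $\theta$.

Every distribution is $n$-bounded, so we assume $1\le\beta\le n$.

We access $P$ through a *mean oracle*. Given an assignment to the earlier blocks, a field $\theta$ and an accuracy $\kappa$, it returns a vector in $[0,1]^{A_i}$ whose expected squared Euclidean distance from the mean of $\nu_\theta$ is at most $\kappa^2$. It may use fresh private coins. On an assignment of probability zero it may return any vector in $[0,1]^{A_i}$.

Running times count oracle calls and real arithmetic operations, including elementary functions and the normal distribution function. The seed is a random-access table of independent random variables. Two runs of length $t$ read at most $2t$ entries, so $2t$-wise independence is enough.

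## 3 Correlated Sampling Given Layers

Let $\Sigma$ be a finite alphabet. A distribution on $(\Sigma^n)^T$ is *layered* if the $n$ symbols of each layer are independent given the preceding layers. This section assumes a *layer routine* that returns their $n$ conditional distributions.

### 3.1 The Merging Algorithm

Pad with constant symbols so that $n=2^{d_0}$ and $T=2^{d_1}$, and order the $nT$ positions layer by layer. A dyadic interval of $2^j$ positions has *height* $j$.

Each dyadic interval $I$ has its own independent, shared *sparsifier* $S_I$, constructed in Section 3.2. With parameter $L\ge8$, a sparsifier maps a distribution to a random distribution on at most $K(L)=\lceil e^{4L}\rceil+1$ points. For $\eta\in(0,1]$, the parameter at height $j$ is

$$L_j=\begin{cases}80\sqrt{d_0+1}/\eta,&j\le d_0,\\ 80\sqrt{d_1}/\eta,&j>d_0.\end{cases}$$

> **Algorithm 1: Merge** (distribution $p$, interval $I$, assignment $x$ to the positions before $I$)
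>
> 1. If $I$ is a single position, return $W_{I,x}=S_I(p_I(\cdot\mid x))$.
> 2. Otherwise split $I$ into halves $I',I''$ and compute $W_{I',x}$.
> 3. For each $a$ in its support, compute $W_{I'',xa}$.
> 4. Set $V(a,b)=W_{I',x}(a)\,W_{I'',xa}(b)$ and return $W_{I,x}=S_I(V)$.

Let $W_p$ be the result on the whole interval. The sampler runs the race on $W_p$.

**Theorem 1.** *The sampler's output on $p$ has law exactly $p$. Its outputs on $p$ and $q$ differ with probability at most $\varphi(\mathrm{TV}(p,q))+\eta H(p,q)$. On a layered distribution, its running time and its number of calls to the layer routine are at most*

$$\mathrm{poly}(n,T,|\Sigma|)\cdot\exp\!\Big(O\big((\sqrt{\log n}+\log^{3/2}T)/\eta\big)\Big).$$

*Proof.* We use Lemma 2 below. Since $\sum_j80/L_j^2\le\eta^2/40$, the quantity $\Lambda$ in that lemma satisfies $\Lambda-1\le\eta^2/20$. The output law is $\mathbf EW_p=p$. The disagreement probability is at most

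$$\mathbf E\,\varphi(\mathrm{TV}(W_p,W_q))\le\varphi(\mathrm{TV}(p,q))+\pi\sqrt{\Lambda-1}\,H(p,q),$$

and $\pi/\sqrt{20}<1$.

If $I$ lies within one layer, then $W_{I'',xa}$ does not depend on $a$, because neither the conditional laws nor the sparsifiers do. Step 3 is then performed once. A whole layer therefore costs one call to the layer routine and fewer than $2n$ sparsifications.

At a height $j>d_0$ there are at most $1+K(L_{j-1})$ recursive calls. The product of these numbers is $\exp(O((\sqrt{d_0+1}+d_1^{3/2})/\eta))$. Each sparsification takes time polynomial in $nT$, $|\Sigma|$ and $\max_jK(L_j)$. ∎

The next lemma carries the analysis. It does not require layers.

**Lemma 2.** *Let $\Lambda=\prod_j(1+80/L_j^2)$, with one factor per height. For all distributions $p,q$ on $\Sigma^{nT}$, we have $\mathbf EW_p=p$ and*

$$\mathbf E\,\mathrm{TV}(W_p,W_q)\le \mathrm{TV}(p,q)+\tfrac\pi2\sqrt{\Lambda-1}\,H(p,q).$$

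*Proof.* For a curve $w(s)$ of finite distributions that is differentiable at an interior point $s$, define the Fisher information

$$\mathcal I(w)=\sum_{a:\,w_a>0}\dot w_a^2/w_a .$$

At such a point, $w_a=0$ implies $\dot w_a=0$. We use the three properties of the sparsifier proved in Lemma 3: it is unbiased, it preserves Lipschitz curves almost surely, and it multiplies expected Fisher information by at most $1+80/L^2$.

Let $p_s=(1-s)p+sq$. The conditionals of $p_s$ extend smoothly to $s\in[0,1]$. Indeed, if a prefix has probability zero under exactly one of $p,q$, its conditional is constant on $(0,1)$. If it has probability zero under both, choose any constant conditional. The algorithm never visits a prefix of probability zero, so these choices do not affect its result.

Write $\Lambda_j$ for the product of the factors up to height $j$. We claim that, for $I$ of height $j$, the curve $W_{I,x}(s)$ is almost surely Lipschitz. We also claim that at each fixed $s\in(0,1)$ it is almost surely differentiable, and

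$$\mathbf EW_{I,x}=p_{s,I}(\cdot\mid x),\qquad \mathbf E\,\mathcal I(W_{I,x})\le\Lambda_j\,\mathcal I(p_{s,I}(\cdot\mid x)).$$

The identity for the mean also holds at $s=0,1$.

Height zero is Lemma 3. For the inductive step, $W_{I',x}$ is independent of each $W_{I'',xa}$, so $V$ has the correct mean. The chain rule for Fisher information gives

$$\mathcal I(V)=\mathcal I(W_{I',x})+\sum_aW_{I',x}(a)\,\mathcal I(W_{I'',xa}).$$

Take expectations, use independence, and apply the same chain rule to $p_s$. This gives $\mathbf E\,\mathcal I(V)\le\Lambda_{j-1}\mathcal I(p_{s,I}(\cdot\mid x))$. Lemma 3, applied conditionally on the curve $V$, completes the induction.

Now put $W=W_{p_s}$. By Cauchy–Schwarz, $(\sqrt p+\sqrt q)^2\le p_s/(s(1-s))$ pointwise. Hence

$$\mathcal I(p_s)\le\frac{H^2(p,q)}{s(1-s)},\qquad \int_0^1\sqrt{\mathcal I(p_s)}\,ds\le\pi H(p,q).\tag{2}$$

Since $\|\dot W\|_1\le\sqrt{\mathcal I(W)}$, we have $\mathbf E\int\|\dot W\|_1\,ds<\infty$. Fubini's theorem and unbiasedness then give $\mathbf E\dot W=\dot p_s$ for almost every $s$. For such $s$, with $f=\dot p_s/p_s$,

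$$\mathbf E\sum_{a:\,W_a>0}\frac{(\dot W_a-f_aW_a)^2}{W_a}=\mathbf E\,\mathcal I(W)-\mathcal I(p_s)\le(\Lambda-1)\,\mathcal I(p_s).$$

Cauchy–Schwarz now gives

$$\mathbf E\|\dot W\|_1\le\|q-p\|_1+\sqrt{(\Lambda-1)\,\mathcal I(p_s)}.$$

Integrate over $s$, apply (2), and divide by two. ∎

### 3.2 The Sparsifier

#### 3.2.1 Construction

Fix $L\ge8$ and let $K=K(L)$. Define

$$\psi(z)=\begin{cases}z,&0\le z\le L,\\ 2L-z,&L\le z\le2L-2,\\ 2e^{-(z-2L+2)/2},&z\ge2L-2.\end{cases}$$

Let $g(v)=\psi(\log(1/v))^2/v$ for $0<v<1$, and let $g(v)=0$ for $1\le v\le\infty$.

For each point $a$ of the finite domain, the seed contains the arrival times $t_{a,1}<t_{a,2}<\cdots$ of an independent unit-rate Poisson process. Only the first $K+1$ are needed.

> **Algorithm 2: Sparsify** (distribution $w$)
>
> 1. Give each pair $(a,k)$ with $w_a>0$ the key $t_{a,k}/w_a$.
> 2. Let $u_1\le\dots\le u_{K+1}$ be the smallest keys, belonging to the points $a_1,\dots,a_{K+1}$.
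> 3. For $j\le K$, set $v_j=u_j/u_{K+1}$ and $\pi_j=g(v_j)/\sum_{i\le K}g(v_i)$.
> 4. Return the distribution $S(w)$ that gives $a$ the mass $\sum_{j\le K:\,a_j=a}\pi_j$.

#### 3.2.2 Analysis

**Lemma 3.** *The distribution $S(w)$ is supported on at most $K$ points of the support of $w$. Moreover:*

1. *$\mathbf ES(w)=w$.*
2. *If $w(s)$ is a fixed Lipschitz curve on $[0,1]$, then $S(w(s))$ is almost surely Lipschitz.*
3. *If $w$ is differentiable at a given $s\in(0,1)$, then so is $S(w)$ almost surely, and $\mathbf E\,\mathcal I(S(w))\le(1+80/L^2)\,\mathcal I(w)$.*

*Proof.* The keys form a unit-rate Poisson process. The marks $a_j$ are independent draws from $w$, independent of the key values. This proves (1). It also shows that $v_1,\dots,v_K$ are the order statistics of $K$ independent uniform variables.

For (2), put $z_{a,k}=w_a/t_{a,k}$ for $k\le K+1$, and let $z_*$ be the $(K+1)$-st largest of these numbers. It is positive and Lipschitz in $s$. The unnormalized mass of $a$ is $\sum_kg(z_*/z_{a,k})$. This is Lipschitz in $s$ because $y\mapsto g(1/y)$ is Lipschitz on $[0,\infty)$.

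It remains to check that the normalizer never vanishes. If it did, the $K+1$ largest values $z_{a,k}$ would coincide. For some distinct $a,b,c$ we would then have

$$\big(t_{b,1}/t_{a,1},\ t_{c,1}/t_{a,1}\big)=\big(w_b(s)/w_a(s),\ w_c(s)/w_a(s)\big).$$

The right side traces a locally Lipschitz curve, which has zero area, and the left side has a density. So almost surely this happens for no $s$.

For (3), almost surely the finite keys are distinct and no $v_j$ is a breakpoint of $g$. This gives differentiability. Put

$$f_j=\dot w_{a_j}/w_{a_j},\qquad \zeta(v)=2(\psi'/\psi)(\log(1/v)),\qquad \zeta_j=\zeta(v_j).$$

Then

$$\frac{d}{ds}\log g(v_j)=(1+\zeta_j)(f_j-f_{K+1})=c_j-f_{K+1},\qquad c_j:=(1+\zeta_j)f_j-\zeta_jf_{K+1}.$$

The Fisher information of $(\pi_j)$ is the variance of $c_j$ under $\pi$, which is at most $\sum_j\pi_jc_j^2$. Merging equal marks cannot increase it. The $f_j$ are independent of each other and of the keys, with mean zero and variance $\mathcal I(w)$. Therefore

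$$\mathbf E\,\mathcal I(S(w))\le\mathcal I(w)\Big(1+2\,\mathbf E\sum_j\pi_j\zeta_j+2\,\mathbf E\sum_j\pi_j\zeta_j^2\Big).\tag{3}$$

To bound the two expectations, let $M=e^{2L}$. The function $g$ is nonincreasing, and $(1-v)^2\le g(v)\le M$ on $(0,1)$. For uniform $v$, the substitution $z=\log(1/v)$ gives

$$\mu:=\mathbf Eg=\int\psi^2\ge\tfrac23L^3,\qquad \mathbf E\,g\zeta=0,\qquad \mathbf E\,g|\zeta|=2L^2,\qquad \mathbf E\,g\zeta^2=4\int\psi'^2\le8L .$$

Let $G$ be a sum of $K-1$ independent copies of $g(v)$. Its mean is $\bar G=(K-1)\mu\ge256M^2$. Since $G$ is at least the square of the maximum of 16 independent uniforms, $\mathbf EG^{-4}\le2$. The Chernoff bound gives $\Pr[G\le\bar G/2]\le e^{-\bar G/(8M)}$. By Cauchy–Schwarz,

$$\mathbf EG^{-2}\le\frac4{\bar G^2}+\sqrt2\,e^{-\bar G/(16M)}\le\frac4{\bar G^2}+\sqrt2\,e^{-\sqrt{\bar G}}\le\frac9{\bar G^2}.$$

Take $v$ independent of $G$. By symmetry,

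$$\mathbf E\sum_j\pi_j\zeta_j^2=K\,\mathbf E\frac{g\zeta^2}{g+G}\le\frac{24KL}{\bar G}\le\frac{37}{L^2}.$$

Using $\mathbf E\,g\zeta=0$, we also have

$$\Big|\mathbf E\sum_j\pi_j\zeta_j\Big|=K\,\Big|\mathbf E\,g\zeta\Big(\frac1{g+G}-\frac1G\Big)\Big|\le\frac{18KML^2}{\bar G^2}\le\frac1{L^2}.$$

Substituting these bounds in (3) finishes the proof. ∎

## 4 Layer Construction

Any distribution on $\{0,1\}^n$ can be written with $n$ layers of one bit each, but Theorem 1 is then superpolynomial. We now represent a $\beta$-bounded distribution with far fewer layers.

### 4.1 Layer Building Algorithm

For $x\in\{0,1\}^A$, write $\bar x=x-\frac12\mathbf 1$. For a distribution $\nu$ on $\{0,1\}^A$, let $m_\nu(\theta)$ be the mean of $\bar X$ under $\nu_\theta$. Its Jacobian is $\mathrm{Cov}(\nu_\theta)$. So $m_\nu$ is always bounded and Lipschitz, and it is $\beta$-Lipschitz when $\nu$ is a block conditional of a $\beta$-bounded distribution.

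The *localization process* of $\nu$ is $U_t=t\bar X+B_t$, where $X\sim\nu$ and $B$ is an independent Brownian motion. We use two standard facts [13].

* **(L1)** Given $(U_s)_{s\le t}$, the law of $X$ is $\nu_{U_t}$.
* **(L2)** The process $U$ has the law of the strong solution of $dU_t=m_\nu(U_t)\,dt+dB_t$ with $U_0=0$.

After time $O(\log n)$, the signs of $U_t$ reveal $X$. An increment of length $h$ has the form $h\bar X+N(0,hI)$, which is not a product distribution. We generate it in two parts. First we run a *probe*: a copy of the process that is $\ell$ times longer and is driven by the shared seed. Dividing its increment by $\ell$ produces the entire signal $h\bar X$ but only a $1/\ell$ fraction of the noise variance. We then add the missing noise, independently in each coordinate. Given the seed, the result is a product distribution.

For $\eta\in(0,1]$, set

$$\ell=\lceil128/\eta^2\rceil,\qquad \tau=\frac1{\beta\ell},\qquad h=\frac\tau\ell,\qquad \sigma^2=h\Big(1-\frac1\ell\Big),\qquad\gamma=\frac8\ell .$$

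Let $\kappa\le1/2$ be the reciprocal of an integer, to be chosen below. Put $T_0=\lceil64\log(1/\kappa)/h\rceil$ and $\Sigma=\kappa\mathbb Z\cap[-1/\kappa,1/\kappa]$. Let $[\cdot]$ round each coordinate to the nearest point of $\Sigma$.

The layers are vectors $\hat D_{i,k}\in\Sigma^{A_i}$ for $i\le r$ and $k\le T_0$, in lexicographic order and padded to length $n$. To *decode* block $i$, set a coordinate to $1$ exactly when that coordinate of $\sum_k\hat D_{i,k}$ is positive. The seed contains independent Brownian motions $\omega=(B^{i,k})$, of which the algorithm reads finitely many increments.

> **Algorithm 3: Layer routine** (index $(i,k)$, all earlier layers)
>
> 1. Decode blocks $1,\dots,i-1$. Let $\nu$ be the corresponding block conditional.
> 2. Set $\hat y=\sum_{k'<k}\hat D_{i,k'}$.
> 3. Apply Euler's method with step $\tau\kappa^2$ to $dZ_t=m_\nu(\hat y+Z_t)\,dt+dB^{i,k}_t$, $Z_0=0$. Evaluate the drift with the mean oracle at accuracy $\kappa$. Call the value at time $\tau$ $\hat Z_\tau$.
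> 4. Return the product law of $\big[\hat Z_\tau/\ell+N(0,\sigma^2I)\big]$.

If the decoded assignment has probability zero, step 3 uses whatever the oracle returns. Each input to the routine has its own private oracle coins, and answers are cached. Given $\omega$ and these coins, the routine therefore defines a layered distribution $\hat p$.

The final sampler applies Theorem 1 to $\hat p$, with parameter $\eta/4$ and an independent part of the seed. It then decodes all the blocks.

### 4.2 Layer Building Analysis

**Theorem 4.** *Let $\eta\in(0,1]$ and $\varepsilon\in(0,1/2]$. For a suitable $1/\kappa=\mathrm{poly}(n,1/\eta,1/\varepsilon)$, the following hold for all $\beta$-bounded $P$ and $Q$.*

1. *The output on $P$ has a law within total variation distance $\varepsilon$ of $P$.*
2. *With $\delta=\mathrm{TV}(P,Q)$, the outputs on $P$ and $Q$ differ with probability at most*
$$\frac{2\delta}{1+\delta}+\eta H(P,Q)+\varepsilon.$$
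3. *With $T_*=2+r\beta\eta^{-1}\log(n/\varepsilon)$, the running time is at most*
$$\mathrm{poly}(n,1/\eta,1/\varepsilon)\cdot\exp\!\Big(O\big((\sqrt{\log n}+\log^{3/2}T_*)/\eta\big)\Big).$$

*Proof.* We combine Lemmas 6 and 7 below. They concern an ideal version of the construction, which defines a joint law $\tilde P$ for $\omega$ and unrounded increments. Let $p^\circ$ be the conditional law, given $\omega$, of the first $T_0$ ideal increments of each block after rounding.

We have $r,\beta\le n$, $1/\sigma^2\le2\beta\ell^2$ and $T_0=O(\beta\ell^2\log(1/\kappa))$. So a polynomially small $\kappa$ makes both errors in Lemma 7 at most $\varepsilon_0^2$, where $\varepsilon_0=\varepsilon/10$. Theorem 1 samples $\hat p$ exactly, so the output law is within $\varepsilon_0+\varepsilon_0^2$ of $P$. This proves (1).

The laws $\tilde P$ and $\tilde Q$ have the same $\omega$-marginal. Their total variation distance and squared Hellinger distance are therefore the averages of the corresponding conditional quantities. Write $H=H(P,Q)$. Data processing, the triangle inequality, and Lemmas 6 and 7 give

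$$\mathbf E\,\mathrm{TV}(\hat p,\hat q)\le\delta+\sqrt\gamma\,H+2\varepsilon_0,\qquad \mathbf E\,H(\hat p,\hat q)\le\sqrt{1+\gamma}\,H+2\varepsilon_0 .$$

By Theorem 1 and the properties of $\varphi$, the disagreement probability is at most

$$\varphi(\delta)+2\sqrt\gamma\,H+4\varepsilon_0+\tfrac\eta4\big(\sqrt{1+\gamma}\,H+2\varepsilon_0\big).$$

Since $\gamma\le\eta^2/16$, this proves (2). For (3), there are $rT_0$ layers with $\log(rT_0)=O(\log T_*)$, and each call to Algorithm 3 takes polynomial time. ∎

#### 4.2.1 The Ideal Process

Consider first a single block with an arbitrary law $\nu$. For $y\in\mathbb R^A$, let $Z^{\nu,k,y}$ solve

$$dZ_t=m_\nu(y+Z_t)\,dt+dB^k_t,\qquad Z_0=0.$$

Starting from $Y_0=0$, define for all $k\ge1$

$$D_k=Z_\tau^{\nu,k,Y_{k-1}}/\ell+\sigma N_k,\qquad Y_k=Y_{k-1}+D_k,$$

where the $N_k$ are independent standard Gaussian vectors.

By (L2) applied to $\nu_y$, the probe $Z_\tau^{\nu,k,y}$ has the law of $\tau\bar X+N(0,\tau I)$ with $X\sim\nu_y$. So, given the earlier increments and $Y_{k-1}=y$, the increment $D_k$ has the law of

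$$h\bar X+N\big(0,(\tau/\ell^2+\sigma^2)I\big)=h\bar X+N(0,hI).$$

By (L1), $(Y_k)_k$ has the same law as $(U_{kh})_k$. In particular, $Y_k/(kh)$ converges almost surely to a vector $\bar X$ with $X\sim\nu$.

For a distribution $P$ with several blocks, run this infinite process on each block in turn. Each block uses the conditional determined by the limits of the earlier blocks. Let $\tilde P$ be the joint law of $\omega$ and all the increments $D_{i,k}$. The vector $X$ of limits is a fixed measurable function of the increments, and its law under $\tilde P$ is $P$.

The next lemma assumes boundedness of only one of its two distributions. This asymmetry will let us compare $P$ and $Q$ through a third distribution outside the class.

**Lemma 5.** *If $P$ is $\beta$-bounded and $R$ is arbitrary, then $\mathrm{KL}(\tilde R\|\tilde P)\le(1+\gamma)\,\mathrm{KL}(R\|P)$.*

*Proof.* We may assume $R\ll P$. Apply the chain rule over blocks on both sides. It then suffices to treat one block, with an arbitrary law $\rho$ and a law $\nu$ for which $m_\nu$ is $\beta$-Lipschitz.

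Let $U$ be the localization process of $\rho$, and put

$$\mathcal E(t)=\tfrac12\,\mathbf E\|m_\rho(U_t)-m_\nu(U_t)\|^2.$$

The drifts are bounded. By (L2) and Girsanov's theorem, $\int_0^t\mathcal E$ is the relative entropy between the two localization processes up to time $t$. Both processes are obtained from $X$ through the same channel, so data processing gives

$$\int_0^\infty\mathcal E(t)\,dt\le\mathrm{KL}(\rho\|\nu).\tag{4}$$

Given $\omega$ and the earlier increments, $D_k$ is Gaussian with covariance $\sigma^2I$ under both laws. The chain rule therefore gives

$$\mathrm{KL}(\tilde\rho\|\tilde\nu)=\sum_{k\ge1}\frac{\mathbf E_{\tilde\rho}\big\|Z_\tau^{\rho,k,Y_{k-1}}-Z_\tau^{\nu,k,Y_{k-1}}\big\|^2}{2\ell^2\sigma^2}.\tag{5}$$

Fix $k$, put $y=Y_{k-1}$, and abbreviate the two probes by $Z^\rho$ and $Z^\nu$. Their Brownian terms cancel, so

$$\|Z^\rho_t-Z^\nu_t\|\le\int_0^t\|(m_\rho-m_\nu)(y+Z^\rho_s)\|\,ds+\beta\int_0^t\|Z^\rho_s-Z^\nu_s\|\,ds .$$

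By Grönwall's inequality and Cauchy–Schwarz,

$$\|Z^\rho_\tau-Z^\nu_\tau\|^2\le e^{2\beta\tau}\,\tau\int_0^\tau\|(m_\rho-m_\nu)(y+Z_s^\rho)\|^2\,ds .$$

Under $\tilde\rho$, the motion $B^k$ is independent of $Y_{k-1}$. Hence $Y_{k-1}+Z_s^\rho$ has the law of $U_{(k-1)h+s}$. Since $\ell^2\sigma^2=\tau(\ell-1)$, the $k$-th term of (5) is at most

$$\frac{e^{2/\ell}}{\ell-1}\int_{(k-1)h}^{(k-1)h+\tau}\mathcal E(t)\,dt .$$

Almost every $t$ belongs to at most $\tau/h=\ell$ of these intervals. The lemma follows from (4) and

$$\frac{\ell\,e^{2/\ell}}{\ell-1}\le e^{4/\ell}\le1+\gamma.\qquad ∎$$

**Lemma 6.** *If $P$ and $Q$ are $\beta$-bounded, then*

$$H^2(\tilde P,\tilde Q)\le(1+\gamma)H^2(P,Q),\qquad \mathrm{TV}(\tilde P,\tilde Q)\le\mathrm{TV}(P,Q)+\sqrt\gamma\,H(P,Q).$$

*Proof.* Let $b=\sum_x\sqrt{P(x)Q(x)}$. Both claims are trivial if $b=0$. Otherwise let $R=\sqrt{PQ}/b$, so that

$$\mathrm{KL}(R\|P)+\mathrm{KL}(R\|Q)=-2\log b.$$

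A subscript $x$ will denote conditioning on $X=x$. The chain rule and Lemma 5 give

$$\sum_xR(x)\,\mathrm{KL}(\tilde R_x\|\tilde P_x)=\mathrm{KL}(\tilde R\|\tilde P)-\mathrm{KL}(R\|P)\le\gamma\,\mathrm{KL}(R\|P).$$

The same holds for $Q$. Add the two inequalities and use (1). With $H_x=H(\tilde P_x,\tilde Q_x)$, we obtain

$$\sum_x\sqrt{P(x)Q(x)}\,H_x^2\le-2\gamma\,b\log b\le2\gamma(1-b)=\gamma H^2(P,Q).\tag{6}$$

The left side equals $H^2(\tilde P,\tilde Q)-H^2(P,Q)$, which proves the first claim.

On the event $X=x$, the common mass of $\tilde P$ and $\tilde Q$ is at least $\min\{P(x),Q(x)\}\,(1-\mathrm{TV}(\tilde P_x,\tilde Q_x))$. Hence

$$\mathrm{TV}(\tilde P,\tilde Q)\le\mathrm{TV}(P,Q)+\sum_x\sqrt{P(x)Q(x)}\,H_x .$$

Cauchy–Schwarz and (6) give the second claim. ∎

#### 4.2.2 Discretization

**Lemma 7.** *Let $P$ be $\beta$-bounded. Under $\tilde P$, decoding the rounded increments $([D_{i,k}])_{i\le r,\,k\le T_0}$ fails to return $X$ with probability $O(nT_0^2\kappa^2)$. Moreover,*

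$$\mathbf E\,H^2(p^\circ,\hat p)=O(rn^2T_0^3\kappa^2/\sigma^2).$$

*Proof.* A coordinate $D$ of an ideal increment has the form $\pm h/2+N(0,h)$ with $h\le1$. Thus

$$\mathbf E(D-[D])^2\le\kappa^2+\kappa^2\,\mathbf ED^4=O(\kappa^2).$$

So rounding changes each coordinate of a partial sum by $O(T_0\kappa)$ in $L^2$.

Let $t_*=T_0h\ge1$. The signal in each coordinate of the full sum is $\pm t_*/2$. A decoding error requires either adverse Gaussian noise of at least $t_*/4$ or a rounding error of at least $t_*/4$. The first event has probability at most $e^{-t_*/32}\le\kappa^2$. The second has probability $O(T_0^2\kappa^2)$. A union bound proves the first claim.

Now run Algorithm 3 at index $(i,k)$ on the rounded ideal history. Let $Z$ be the ideal probe, with starting field $y$. Interpolate Euler's method by letting $\hat Z_t$ be $B^{i,k}_t$ plus the integral of the estimated drift. Let $t^-$ be the last grid time before $t$, and let $e_{t^-}$ be the oracle's error there.

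If the earlier blocks are decoded correctly, Grönwall's inequality gives

$$\|Z_\tau-\hat Z_\tau\|\le e^{\beta\tau}\int_0^\tau\big(\beta\|y-\hat y\|+\beta\|\hat Z_t-\hat Z_{t^-}\|+\|e_{t^-}\|\big)\,dt .$$

On this event the three norms have $L^2$ sizes $O(T_0\kappa\sqrt n)$, $O(\kappa\sqrt n)$ and at most $\kappa$. Also $\tau\le\beta\tau\le1$. If an earlier block is decoded incorrectly, then still $\|Z_\tau-\hat Z_\tau\|\le\sqrt n$, since both drifts lie in $[-\frac12,\frac12]^{A_i}$. Combining the two cases,

$$\mathbf E\|Z_\tau-\hat Z_\tau\|^2=O(n^2T_0^2\kappa^2).$$

Fix $\omega$ and the oracle coins. Let $\Gamma$ be the law of the unrounded ideal increments with $k\le T_0$. Let $\Gamma'$ be the law of the process whose next increment is $N(\hat Z_\tau/\ell,\sigma^2I)$, with $\hat Z_\tau$ computed from its rounded history. Rounding maps $\Gamma$ to $p^\circ$ and $\Gamma'$ to $\hat p$.

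Under $\Gamma$, the next increment given the history is a mixture of the laws $N(Z_\tau/\ell,\sigma^2I)$, the mixture being over the limits of the earlier blocks. The chain rule and convexity of relative entropy give

$$\mathbf E\,\mathrm{KL}(\Gamma\|\Gamma')\le\sum_{i,k}\frac{\mathbf E\|Z_\tau-\hat Z_\tau\|^2}{2\ell^2\sigma^2}=O(rn^2T_0^3\kappa^2/\sigma^2).$$

Data processing and (1) complete the proof. ∎

### 4.3 Applications

For each family we need a constant $\beta$ and a mean oracle that runs in time polynomial in $n/\kappa$. An approximate sampler for the tilted laws supplies the oracle, by averaging $O(n/\kappa^2)$ samples of polynomially small bias. The inputs $P$ and $Q$ need not have the same support or belong to the same family.

#### 4.3.1 Matroids, Determinantal Processes and Ising Models

**Corollary 8.** *For each fixed $\eta>0$, guarantees (1) and (2) of Theorem 4 can be achieved in time $\mathrm{poly}(n,1/\varepsilon)$ for:*

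1. *distributions $P(B)\propto\prod_{e\in B}\lambda_e$ on the bases of a matroid given by an independence oracle, including weighted spanning trees;*
2. *determinantal processes $P(S)\propto\det\mathsf L_S$, with $\mathsf L$ real symmetric and positive semidefinite;*
3. *Ising models $P(s)\propto\exp(\frac12s^{\mathsf T}Js+\langle a,s\rangle)$ on $\{\pm1\}^n$, with arbitrary $a$ and $0\preceq J\preceq(1-c)I$ for a fixed $c>0$.*

*Proof.* Take $r=1$. Each family is closed under external fields.

(1) The basis generating polynomial $F(z)$ is log-concave on the positive orthant [5]. At $z_e=\lambda_ee^{\theta_e}$, let $p$ be the vector of marginals. Then

$$\mathrm{Cov}=\mathrm{diag}(p)+\mathrm{diag}(z)\,\nabla^2\log F(z)\,\mathrm{diag}(z)\preceq\mathrm{diag}(p)\preceq I.\tag{7}$$

For rank $k$, the basis-exchange walk started at $B_0$ reaches total variation error $\xi$ in $O(k\log(1/(\xi P(B_0))))$ steps [4]. The greedy algorithm finds a most likely basis, which has probability at least $2^{-n}$.

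(2) A field rescales the rows and columns of $\mathsf L$. With $\mathsf K=\mathsf L(I+\mathsf L)^{-1}$, the means are the diagonal entries of $\mathsf K$. The covariance is $\mathrm{diag}(\mathsf K)-\mathsf K\circ\mathsf K$, which is at most $I$ by the Schur product theorem.

(3) Eldan, Koehler and Zeitouni [16] prove that $c\,\mathrm{Var}(f)\le\sum_i\mathbf E\,\mathrm{Var}(f\mid s_{-i})$ for all $f$ and all fields. Taking $f$ linear bounds the covariance by $I/c$. The same inequality gives Glauber dynamics a spectral gap of at least $c/n$. The configuration aligned with the field has probability $e^{-O(n)}$, so the dynamics mixes from it in polynomial time. ∎

The first case already shows that the leading term cannot be improved. Consider the $d+1$ distributions that are uniform on all but one of $d+1$ elements. They are basis distributions of rank-one matroids, at pairwise distance $\delta=1/d$. Every exact protocol has disagreement at least $2\delta/(1+\delta)$ on some pair of them [12, Theorem 2 and its proof].

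#### 4.3.2 The Hard-Core Model

The hard-core model gives an independent set $S$ probability proportional to $\prod_{v\in S}\lambda_v$. For maximum degree $\Delta\ge3$, put $d=\Delta-1$ and $\lambda_c=d^d/(d-1)^{d+1}$. Above $\lambda_c$ there is no polynomial-time approximate sampler unless $\mathrm{NP}=\mathrm{RP}$ [26].

Arbitrary fields can push the model past this threshold, so a single block does not suffice. We apply fields only to well-separated vertices. The proof adapts the square-root potential and the influence sums of [10, 24].

**Corollary 9.** *Fix $\Delta\ge3$, $0<\lambda<\lambda_c$ and $\eta>0$. Given a public graph of maximum degree $\Delta$, guarantees (1) and (2) of Theorem 4 can be achieved in time $\mathrm{poly}(n,1/\varepsilon)$ for all hard-core models on its subgraphs with fugacities in $[0,\lambda]$.*

*Proof.* On a rooted tree, let $p_u$ be the occupation probability of $u$ in its own subtree. Then

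$$\frac{p_u}{1-p_u}=\lambda_u\prod_{w\text{ child of }u}(1-p_w).\tag{8}$$

We first show that there is $\alpha\in(0,1)$ such that

$$\sum_{w\text{ child of }u}\sqrt{p_up_w}\le\alpha\tag{9}$$

whenever $\lambda_u\le\lambda$ and $u$ has at most $d$ children. Pad with zeros to obtain $d$ children. The function $z\mapsto\sqrt{1-e^{-z}}$ is concave. So for a fixed product in (8), the sum is largest when all the $p_w$ equal some $q$.

The inequality $d^2qp_u<1$ is then equivalent to $\lambda_u(1-q)^d(d^2q-1)<1$. The maximum of $(1-q)^d(d^2q-1)$ is attained at $q=1/d$ and equals $1/\lambda_c$. Compactness gives (9).

Choose an integer $D\ge1$ with $(\Delta/\alpha)^{1/D}\le\alpha^{-1/2}$. Greedily partition the public graph into $r\le\Delta^{D+1}$ blocks so that distinct vertices of a block are at distance greater than $D$. Fix a block $A$, an assignment to the earlier blocks, and a field on $A$. The assignment amounts to deleting vertices. The remaining fugacities are arbitrary on $A$ and at most $\lambda$ elsewhere.

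By Weitz's theorem [27], the marginal of $v\in A$ equals the root marginal on a subtree of the tree of self-avoiding walks from $v$. The subtree does not depend on the fugacities, and each copy of a vertex inherits that vertex's fugacity. Define

$$s_k=\sum_{v=v_0,v_1,\dots,v_k}\ \prod_{j=1}^k\sqrt{p_{v_{j-1}}p_{v_j}},$$

where the sum is over downward paths in this tree.

At a copy of a vertex of $A$, the left side of (9) is at most $\Delta$. Elsewhere it is at most $\alpha$. If each factor in $s_k$ is divided by the applicable bound, the resulting sum is at most one. A self-avoiding path has at most $1+k/D$ vertices of $A$ among $v_0,\dots,v_{k-1}$. Therefore

$$s_k\le\alpha^k(\Delta/\alpha)^{1+k/D}\le(\Delta/\alpha)\,\alpha^{k/2}.$$

Differentiating (8) along a path gives

$$\Big|\frac{\partial p_{v_0}}{\partial\log\lambda_{v_k}}\Big|\le\prod_{j=0}^kp_{v_j}\le\sqrt{p_{v_k}}\,\prod_{j=1}^k\sqrt{p_{v_{j-1}}p_{v_j}}.\tag{10}$$

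The covariance of $X_v$ and $X_w$ is the derivative of the marginal of $v$ with respect to $\log\lambda_w$. This is the sum of the tree derivatives over all copies of $w$. Each absolute row sum of the covariance on $A$ is thus at most $\sum_ks_k=O(1)$. The model is $O(1)$-bounded.

For the mean oracle, consider the tree vertices at depths $k$ and $k+1$ that are not copies of vertices of $A$. Multiply their fugacities by $t\in[0,1]$. Each then has occupation probability at most $\lambda t$, and the bounds on $s_k$ and $s_{k+1}$ hold for every $t$. By (10), the root marginal has derivative $O(\alpha^{k/2}/\sqrt t)$ in $t$. It therefore changes by $O(\alpha^{k/2})$ between $t=1$ and $t=0$.

At $t=0$ the tree is cut off by depth $k+1$, because no two vertices of $A$ are adjacent. Evaluating (8) on this truncated tree with $k=O(\log(n/\kappa))$ gives a polynomial-time mean oracle. ∎

#### 4.3.3 Replicable Selection

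An algorithm is *$\rho$-replicable* if two runs with the same seed and independent data agree with probability at least $1-\rho$ [21]. Suppose that each observation assigns a reward in $[0,1]$ to every element of a rank-$k$ matroid on $n$ elements. The rewards within an observation may be dependent. Let $w$ be their mean. The sample bound below is the one that the exponential-time race gives on a Gibbs measure over bases. Theorem 4 achieves it efficiently.

**Corollary 10.** *For $\alpha,\rho\in(0,1/2)$, there is a polynomial-time $\rho$-replicable algorithm that uses*

$$O\big(k\log^3(n/\rho)/(\alpha^2\rho^2)\big)$$

*observations and, with probability at least $1-\rho$, returns a basis whose mean reward is within $\alpha k$ of the optimum.*

*Proof.* Put $\lambda=(2/\alpha)\log(3n/\rho)$ and $a=\rho/(9\lambda\sqrt k)$. By Hoeffding's inequality, the stated number of observations gives an empirical mean with $\|\hat w-w\|_\infty\le a$, except with probability $\rho/6$. Apply Corollary 8, with $\eta=1$ and $\varepsilon=\rho/3$, to $P_\theta(B)\propto e^{\theta(B)}$ at $\theta=\lambda\hat w$.

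The marginals sum to $k$. So by (7), the log-partition function $\Phi$ satisfies $v^{\mathsf T}\nabla^2\Phi\,v\le k\|v\|_\infty^2$ everywhere. Using (1),

$$H^2(P_\theta,P_{\theta'})\le\Phi(\theta)+\Phi(\theta')-2\Phi\big(\tfrac{\theta+\theta'}2\big)\le\tfrac k4\|\theta-\theta'\|_\infty^2 .$$

When both empirical means are accurate, this gives $H\le\rho/9$. The two runs then disagree with probability at most $3H+\rho/3\le2\rho/3$. Adding the two estimation failures proves replicability.

There are at most $n^k$ bases. Those whose empirical reward is more than $\alpha k/2$ below the maximum have total Gibbs mass at most $n^ke^{-\lambda\alpha k/2}\le\rho/3$. Replacing $\hat w$ by $w$ costs at most $2ak\le\alpha k/2$. Adding the sampling and estimation errors proves the accuracy claim. ∎
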